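\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{fact}{Fact}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\PA}{\mathrm{PA}}
\newcommand{\kn}{\mathsf{k}}
\newcommand{\PL}{\mathrm{P}\Lambda}
\newcommand{\PLm}{\mathrm{P}^{-}\Lambda}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Prv}{\mathrm{Pr}}
\newcommand{\Rfl}{\mathrm{Rfl}}
\newcommand{\Con}{\mathrm{Con}}
\newcommand{\Lim}{\mathrm{Lim}}
\newcommand{\Ex}{\mathrm{Ex}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\limp}{\rightarrow}
\newcommand{\lequiv}{\leftrightarrow}
\newcommand{\ini}{\trianglelefteq}
\newcommand{\pini}{\vartriangleleft}
\newcommand{\MM}{\mathfrak{M}}
\newcommand{\WW}{\mathcal{W}}

\begin{document}
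\title{Provability Logic of Negation-Complete Proofs\\
(Epistemic Deciders as Interpretations)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a Solovay-style completeness theorem for negation-complete proof
modalities, such as those of Kramer's logic LDiiP, by reading them as
parameter-free \emph{interpretations} of a theory in itself.
Let $U$ be a $\Sigma_1$-sound recursively enumerable (r.e.) extension of ZF or
of PA in the same language.
Let $\Lambda$ be \emph{any} consistent r.e.\ normal logic of consistent,
negation-complete modalities; in the case of PA, assume that $\Lambda$ has a
one-state frame.
We axiomatise the joint logic of provability in $U$ and of the
self-interpretations of $U$ that obey $\Lambda$ on all sentences.
The axioms are those of $\Lambda$, those of L\"ob's logic, the persistence of
provability, and the laws of an auxiliary connective that compares proofs.
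The auxiliary laws cannot be omitted in general.
They can be omitted for LDiiP over propositional knowledge axioms that allow all
messages to be known, and the joint logic is then decidable if the consequences
of these axioms are.
The proof rests on an exact criterion, for set theories and
$\omega$-inconsistent arithmetics, for when interpretations can meet an r.e.\
modal specification over sentences of bounded quantifier rank.
The one-state assumption cannot be dropped: some extension of LDiiP is realised
in ZF but not in PA.

\bigskip\noindent
\textbf{Keywords:} arithmetical completeness, epistemic deciders,
interpretations as proof terms, provability logic, true stages, witness
comparison.
\end{abstract}

\section{Introduction}
This paper concerns proof modalities that are \emph{negation-complete}: each of
them proves every statement or else its negation.
Kramer's Logic of Disjunctive instant interactive Proofs (LDiiP) \cite{LDiiP}
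has one such modality, an \emph{epistemic decider}, for every agent and message.

We aim to find these deciders inside Peano Arithmetic (PA) and Zermelo--Fraenkel
set theory (ZF), and to determine all the laws that relate them to G\"odel's
provability predicate there.

\subsection{Motivation}
A logic of proofs is tested by its completeness for a real mathematical theory.
Solovay \cite{Sol} established this for L\"ob's logic GL, and Artemov \cite{Art}
for the Logic of Proofs.
The logics of interactive proofs were modelled on the latter \cite{LiP}, but
were given Kripke semantics rather than an arithmetical one.

\subsubsection{Theoretical concept}
For LDiiP there seems to be a good reason.
Citing G\"odel's incompleteness theorem, \cite{LDiiP} places the internalised
theories strictly below PA.
Moreover, no formula $D(x)$ of arithmetic can serve as an LDiiP-modality on all
sentences.
The modality is idempotent and commutes with negation, so a sentence
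$\lambda\lequiv\neg D(\ulcorner\lambda\urcorner)$ would yield
$D(\ulcorner\lambda\urcorner)\lequiv\neg D(\ulcorner\lambda\urcorner)$.

However, a modality need not be a predicate.
An interpretation $K$ of a theory in itself is a finite piece of syntax, and
thus a possible message.
Its translation $A\mapsto A^K$ preserves theorems and commutes with all Boolean
connectives.
These are the distributivity laws from which \cite{LDiiP} derives its view of
proof terms as truth values.
In every model, the sentences $A$ for which $A^K$ holds form a complete
consistent extension of the theory.

Interpretations have so far entered provability logic mostly under an
existential quantifier.
The Orey--H\'ajek theorem \cite{Lin} says when \emph{some} interpretation
exists.
Berarducci \cite{Ber} and Shavrukov \cite{Sha} found the modal logic of this
relation over PA, and Stranneg{\aa}rd \cite{Str} extended their result to r.e.\
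sets of modal formulas.
Henk \cite{Hen} studies Kripke models whose states are models of arithmetic.
Joosten, Mikec, and Visser \cite{JMV} label the provability and interpretability
modalities and prove their calculus arithmetically sound.
In another direction, Kurahashi \cite{Kur} realises particular normal logics,
among them KD, by Rosser predicates.

We ask a different question.
We name the interpretations, and we require that they obey prescribed laws on
\emph{all} sentences.
Such a law may say that two interpretations commute, or that one undoes another.
An existence theorem that controls the translations of only some sentences does
not secure it.

\subsubsection{Application}
In \cite{LDiiP}, negation completeness is found to exclude communality, because
neither unions nor intersections of accessibility functions need be total
functions.
There remains a third way of pooling two deciders, which is to apply one after
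the other.
The result is symmetric in the two exactly when they commute.
We shall see that commuting deciders exist over PA and ZF, and that they are
subject to a constraint: in each model, one of the two must acknowledge every
provability fact that the other acknowledges (cf.\ Fact~\ref{fact:commuting}).
Our completeness theorem accounts for all constraints of this kind.

\subsection{Contribution}\label{section:Contribution}
\paragraph{Conceptual contributions}
Let $U$ be a consistent r.e.\ extension of ZF or PA in the same language, and
let $\Lambda$ be a consistent r.e.\ normal logic of consistent,
negation-complete modalities.
In the case of PA, suppose that $\Lambda$ has a one-state frame.
First, for $\Sigma_1$-sound $U$, we axiomatise the joint logic of provability
and of the self-interpretations that obey $\Lambda$
(cf.\ Theorem~\ref{theorem:Adequacy}).
We assume neither decidability nor the finite-model property of $\Lambda$.
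Second, for LDiiP over propositional knowledge axioms that allow all messages to
be known, a single interaction schema suffices
(cf.\ Corollary~\ref{corollary:LDiiP}).
Third, each such $\Lambda$ is exactly the logic of one family of
self-interpretations of $U$ (cf.\ Corollary~\ref{corollary:Universality}).
Fourth, PA and ZF do not realise the same logics
(cf.\ Fact~\ref{fact:separation}).

\paragraph{Technical contributions}
For set theories and $\omega$-inconsistent arithmetics, we first characterise
the maps on sentences that come from self-interpretations
(cf.\ Theorem~\ref{theorem:Representation}).
In the terminology of \cite{FV}, this describes the endomorphisms of these
theories in the category $\mathsf{INT}_3$.
The construction is an internal version of the one behind Solovay's theorem on
the degrees of models of arithmetic, which uses Harrington's method of workers
(see \cite{Kni}).
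We organise it by Ash's extension argument \cite{Ash} and by true stages
\cite{Mon,DGHT}.
In set theory, we use partial elementarity between the $V_\alpha$, as in
\cite{Fri}.
Second, for the same theories, we show that an r.e.\ specification of bounded
rank that can be met by arbitrary choices in Kripke models can be met by
interpretations (cf.\ Theorem~\ref{theorem:Criterion}).
Third, we supply the required Kripke models by a two-level Solovay construction.
It borrows the use of finite subtheories from \cite{Ber} and witness comparison
from Guaspari and Solovay \cite{GS}.

\subsection{Roadmap}
Section~\ref{section:Syntactically} defines the proof systems.
Section~\ref{section:Semantically} gives their concrete semantics by
interpretations and their abstract semantics by frames, and then proves
adequacy and its corollaries.
The three longer constructions are in Appendix~\ref{appendix:Proofs}.

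\section{The logics $\PL$}
\subsection{Syntactically}\label{section:Syntactically}
Let $i$ range over an effectively enumerated set of pairs $(a,M)$ of an agent
and a message.
We write $[i]\phi$ for Kramer's $M\veebar_a\phi$, and $\kn_i$ for his atom
``$a$ knows $M$.''
In examples, $1$ and $2$ are two distinct indices.

\begin{definition}[Language]
\emph{Formulas} are given by
\[\phi::=P\mid\kn_i\mid\neg\phi\mid\phi\land\phi\mid[i]\phi\mid\Box\phi
\mid\phi\preccurlyeq\phi,\]
where $P$ ranges over denumerably many variables.
The $\kn_i$ are constants, so substitution does not affect them.
We read $\Box\phi$ as ``$\phi$ is provable,'' and $\phi\preccurlyeq\psi$ as
``$\phi$ has a proof that no proof of $\psi$ precedes.''
Put $\phi\prec\psi:=(\phi\preccurlyeq\psi)\land\neg(\psi\preccurlyeq\phi)$.
A formula is \emph{ordinary} if it has no $\preccurlyeq$, and \emph{pure} if it
has neither $\preccurlyeq$ nor $\Box$.
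\end{definition}

\begin{definition}[Decider logics]
A \emph{decider logic} is a set $\Lambda$ of pure formulas that contains the
tautologies and the schemas
\[[i](\phi\limp\psi)\limp([i]\phi\limp[i]\psi),\qquad
\neg[i]\bot,\qquad[i]\phi\lor[i]\neg\phi,\]
and that is closed under \emph{modus ponens}, necessitation for every $[i]$, and
substitution.
\end{definition}

Thus every $[i]$ commutes with the Boolean connectives.
LDiiP over a set $\Gamma_{\kn}$ of knowledge axioms is the least decider logic
that contains $\Gamma_{\kn}$, self-knowledge $[i]\kn_i$, and epistemic
truthfulness $[i]\phi\limp(\kn_i\limp\phi)$.

\begin{definition}[Axioms and rules]
For a decider logic $\Lambda$, the system $\PL$ has the following axioms:
\begin{itemize}
\item all substitution instances of members of $\Lambda$;
\item $\Box(\phi\limp\psi)\limp(\Box\phi\limp\Box\psi)$ and
 $\Box(\Box\phi\limp\phi)\limp\Box\phi$\quad(GL);
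\item $(\phi\preccurlyeq\psi)\limp\Box\phi$, \
 $\Box\phi\limp(\phi\preccurlyeq\psi)\lor(\psi\preccurlyeq\phi)$, and\\
 $(\phi\preccurlyeq\psi)\land(\psi\preccurlyeq\chi)\limp(\phi\preccurlyeq\chi)$
 \quad(comparison);
\item $\sigma\limp\Box\sigma$ and $\sigma\limp[i]\sigma$, for $\sigma$ of the
 form $\Box\phi$, $\phi\preccurlyeq\psi$, or $\phi\prec\psi$\quad(persistence).
\end{itemize}
Its rules are \emph{modus ponens} and necessitation for $\Box$ and every $[i]$.
The system $\PLm$ results from admitting only ordinary formulas in derivations.
\end{definition}

So $\PLm$ is $\Lambda$ plus GL plus the schema $\Box\phi\limp[i]\Box\phi$.
It is the obvious candidate for the joint logic, but in general it is too weak.

\begin{fact}[Commuting deciders are comparable]\label{fact:commuting}
Let $\Lambda$ be the least decider logic that contains LDiiP over $\emptyset$
and $[1][2]P\lequiv[2][1]P$. Then
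\[[1]\Box P\land[2]\Box Q\limp[1]\Box Q\lor[2]\Box P\]
is derivable in $\PL$ but not in $\PLm$.
\end{fact}
\begin{proof}
By comparison, the negation of the formula implies $[1](P\prec Q)$ and
$[2](Q\preccurlyeq P)$.
Persistence gives $[1][2](P\prec Q)$ and $[2][1](Q\preccurlyeq P)$.
By commutation we get $[1][2]\bot$, which is refutable.

For the second claim, take as states the subsets of $\{1,2\}$ and two further
points $u,v$.
For $i=1,2$, let $[i]$ lead from a subset $s$ to $s\cup\{i\}$.
In all other cases let $[i]$ fix the state.
Let $\kn_i$ hold exactly at the states that $[i]$ fixes.
For $\Box$, let $\emptyset$ see $u$ and $v$, let $\{1\}$ see $v$, let $\{2\}$
see $u$, and add nothing else.
This structure validates $\PLm$.
If $P$ fails only at $u$ and $Q$ only at $v$, the formula fails at $\emptyset$.
\end{proof}

Behind this fact is the observation, which goes back to \cite{JE}, that the
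$\Sigma_1$-theories of models of PA form a tree under inclusion.

\subsection{Semantically}\label{section:Semantically}
\subsubsection{Concretely}
An \emph{arithmetic} is a consistent r.e.\ extension of PA in the language of
PA.
A \emph{set theory} is a consistent r.e.\ extension of ZF in the language of ZF.
Throughout, $U$ is one or the other, and its \emph{base} is PA or ZF
accordingly.
In a set theory, arithmetic is done in $\omega$.
The symbol $\Sigma_1$ always refers to the arithmetical hierarchy.
Recall that $U$ is $\omega$-inconsistent if it proves some $\exists x\,\psi(x)$
and refutes every numerical instance $\psi(\bar m)$.
We call $U$ \emph{ample} if it is a set theory or an $\omega$-inconsistent
arithmetic.

Fix an elementary axiomatisation of $U$ that explicitly includes the axioms of
the base.
Let $U_n$ consist of the axioms with code at most $n$.
Let $\Prv$ and $\Prv_n$ be the standard provability predicates of $U$ and $U_n$.
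We usually omit G\"odel brackets.

A \emph{self-interpretation} $K$ of $U$ is a parameter-free relative
interpretation such that $U\vdash A^K$ whenever $U\vdash A$.
It may translate equality as a congruence.
We do not require $U$ to prove the single statement that $K$ is an
interpretation.

\begin{definition}[Realisations]
A \emph{realisation} in $U$ assigns to every $i$ a self-interpretation $K_i$ of
$U$ and a sentence $\kappa_i$.
Given also a \emph{valuation} $P\mapsto P^*$ of the variables by sentences, we
let $*$ commute with the Boolean connectives and put
\[\kn_i^*:=\kappa_i,\qquad([i]\phi)^*:=(\phi^*)^{K_i},\qquad
(\Box\phi)^*:=\Prv(\phi^*).\]
The sentence $(\phi\preccurlyeq\psi)^*$ says that some $p$ is a $U$-proof of
$\phi^*$ and no $q<p$ is a $U$-proof of $\psi^*$.
The realisation \emph{obeys} $\Lambda$ if $U\vdash\phi^*$ for all
$\phi\in\Lambda$ and all valuations.
\end{definition}

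To measure complexity, we take the languages to be relational.
A formula has \emph{rank} $0$ if it is quantifier-free.
It has rank at most $n+1$ if it is a Boolean combination of formulas
$\exists\vec x\,\psi$ with $\rk\psi\le n$, where $\vec x$ may be empty.
The formulas that define numerals have bounded rank.
Hence substituting numerals and formulas of rank $n$ into a fixed formula gives
rank $n+O(1)$.
Fix $n_0$ such that all sentences $\sigma_e$, ``Turing machine $e$ halts,'' have
rank at most $n_0$.
Every $\Sigma_1$-sentence is provably equivalent to some $\sigma_e$.

We use three standard facts (see \cite{HP,KL,Lin}, and
\cite[Proposition~2.3]{Ena} for the third).
\begin{description}
\item[(B1) Partial truth.]
There are a theorem $E$ of the base and a primitive recursive sequence of
formulas $\Tr_n(x)$ of rank $n+O(1)$ with the following property, verifiable in
PA.
The sentence $E$ implies all true $\Sigma_1$-sentences, and it implies
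$\Tr_n(\ulcorner A\urcorner)\lequiv A$ for all sentences $A$ of rank at most
$n$.
(Put $A$ into prenex form with $n+1$ blocks, and code each block by one
variable.)
There are likewise partial satisfaction predicates for formulas with parameters.
\item[(B2) Reflection.]
For every $n$ and every formula $\psi(x)$ with $x$ ranging over numbers,
$U\vdash\forall x\,(\Prv_n(\psi(\dot x))\limp\psi(x))$.
This too is verifiable in PA.
\item[(B3) Persistence.]
If $K$ is a self-interpretation, then $U$ defines an embedding of its numbers
onto an initial segment of the numbers of $K$.
So $U\vdash\sigma\limp\sigma^K$ for all $\Sigma_1$-sentences $\sigma$.
\end{description}

\begin{proposition}[Soundness]\label{proposition:Soundness}
If $\PL\vdash\phi$, then $U\vdash\phi^*$ for every realisation that obeys
$\Lambda$ and every valuation.
\end{proposition}
\begin{proof}
The instances of $\Lambda$ hold by assumption.
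The GL-axioms and necessitation for $\Box$ hold by L\"ob's conditions and
theorem.
Comparison follows from the least-number principle.
The formulas $\sigma$ in the persistence axioms translate to sentences that are
provably $\Sigma_1$, so formalised $\Sigma_1$-completeness and (B3) apply.
Necessitation for $[i]$ holds because $K_i$ is a self-interpretation.
\end{proof}

\begin{theorem}[Deciders as interpretations]\label{theorem:Representation}
Let $U$ be ample, and let $F$ be a computable map from sentences to sentences
such that:
\begin{enumerate}
\item $F$ commutes with $\neg$ and $\land$ provably in $U$, and $U\vdash F(A)$
 whenever $U\vdash A$;
\item $U\vdash\sigma\limp F(\sigma)$ for all $\Sigma_1$-sentences $\sigma$;
\item for some constant $d$ and all $A$, $\rk F(A)\le\rk A+d$.
\end{enumerate}
Then there is a self-interpretation $K$ with $U\vdash A^K\lequiv F(A)$ for all
sentences $A$.
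Conversely, every self-interpretation corresponds in this way to such an $F$.
\end{theorem}
\begin{proof}
For the converse, use (B3) and relativise each block of quantifiers as a whole.
For the main direction, see Appendix~\ref{appendix:Representation}.
\end{proof}

\subsubsection{Abstractly}
A \emph{frame} is a non-empty set of states with, for every $i$, a function
$f_i$ on the states and a set of states at which $\kn_i$ holds.
The formula $[i]\phi$ holds at $s$ if $\phi$ holds at $f_i(s)$.
In a \emph{$\Lambda$-frame}, all members of $\Lambda$ hold at all states under
all valuations.
The following argument is familiar from logics of bounded alternativity
\cite{Bel}.

\begin{lemma}\label{lemma:frames}
Suppose that a Boolean algebra of sets separates the states of a frame, and that
$\Lambda$ holds everywhere under all valuations into this algebra.
Then the frame is a $\Lambda$-frame.
\end{lemma}
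\begin{proof}
The truth of a pure formula at a state depends only on the values of its
variables at finitely many states.
On these states, any valuation agrees with a valuation into the algebra.
\end{proof}

In particular, take any consistent system that contains all instances of
$\Lambda$ and is closed under \emph{modus ponens} and necessitation for the
$[i]$.
Its maximal consistent sets, with $f_i(s):=\{\phi:[i]\phi\in s\}$, form a
$\Lambda$-frame, which we call its \emph{canonical frame}.

\begin{definition}[Labelled models]
A \emph{$U$-formula of level $n$} is a pure formula whose variables have been
replaced by sentences of $U$ of rank at most $n$, regarded as atoms.
A \emph{labelled model} is a $\Lambda$-frame with a completion $\ell(s)$ of $U$
at every state $s$, such that every $\Sigma_1$-sentence in $\ell(s)$ belongs to
every $\ell(f_i(s))$.
A sentence holds at $s$ if it belongs to $\ell(s)$.
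A labelled model \emph{of} a set $\Gamma$ of $U$-formulas is one in which
$\Gamma$ holds at every state.
\end{definition}

A realisation translates $U$-formulas too, with $A^*:=A$ for sentences $A$.

\begin{lemma}\label{lemma:labelled}
Let $\Lambda$ be r.e., let $n\ge n_0$, and let $\Gamma$ be an r.e.\ set of
$U$-formulas of level $n$.
The set $\Gamma^+$ of $U$-formulas of level $n$ that hold throughout all
labelled models of $\Gamma$ is r.e., uniformly in $n$ and $\Gamma$.
Every set of such formulas that is propositionally consistent with $\Gamma^+$
holds at some state of a labelled model of $\Gamma$.
\end{lemma}
\begin{proof}
Take as axioms of level $n$ the members of $\Gamma$, the instances of $\Lambda$,
the $U$-provable Boolean combinations of sentences, and all
$\sigma_e\limp[i]\sigma_e$.
Close under \emph{modus ponens} and necessitation.
This r.e.\ system is sound for the labelled models of $\Gamma$.
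At each state of its canonical frame, the sentences are jointly consistent with
$U$, so we can extend them to a completion.
This gives a labelled model of $\Gamma$ in which truth at level $n$ is
membership.
Both claims follow.
\end{proof}

We also need a relativised form of Kripke's flexible predicates \cite{Kri} (see
\cite{Lin} for related fixed points).
Given $n$ and letters $p_0,p_1,\dots$, an \emph{assignment} gives truth values
to the letters and to the sentences of rank at most $n$.
If sentences $\rho(p_j)$ are given, then a completion $\tau$ of $U$
\emph{induces} the assignment that agrees with $\tau$ on these sentences and
makes $p_j$ true exactly when $\rho(p_j)\in\tau$.

\begin{lemma}[Flexibility]\label{lemma:flexible}
There is a constant $b\ge1$, depending only on $U$, with the following property.
Let $\Delta$ be an r.e.\ set of Boolean combinations of letters and sentences of
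rank at most $n$.
Suppose that every completion of $U$ agrees on these sentences with some
assignment that satisfies $\Delta$.
Then we can compute, from $n$ and an index of $\Delta$, sentences $\rho(p_j)$ of
rank at most $n+b$ such that the induced assignments are exactly those that
satisfy $\Delta$ and agree on sentences with some completion of $U$.
\end{lemma}
\begin{proof}
See Appendix~\ref{appendix:flexible}.
\end{proof}

In \cite{LDiiP}, a functional accessibility is first obtained by the Axiom of
Choice and then replaced by a concrete one.
The next theorem makes such a replacement for a whole class of specifications.

\begin{theorem}[Realisability criterion]\label{theorem:Criterion}
Let $U$ be ample, $\Lambda$ an r.e.\ decider logic, $n\ge n_0$, and $\Gamma$ an
r.e.\ set of $U$-formulas of level $n$. The following are equivalent.
\begin{enumerate}
\item Some realisation in $U$ obeys $\Lambda$ and has $U\vdash\gamma^*$ for all
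 $\gamma\in\Gamma$.
\item Every completion of $U$ agrees up to rank $n$ with some label in some
 labelled model of $\Gamma$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume 1.
Take the completions of $U$ as states, each labelled by itself.
Put $f_i(\tau):=\{A:A^{K_i}\in\tau\}$, and let $\kn_i$ hold at $\tau$ if
$\kappa_i\in\tau$.
By Lemma~\ref{lemma:frames} and (B3), this is a labelled model of $\Gamma$.

Assume 2, and put $m_j:=n+jb$.
We construct uniformly r.e.\ sets
$\Gamma=\Gamma_0\subseteq\Gamma_1\subseteq\cdots$ such that $\Gamma_j$ has level
$m_j$ and satisfies 2 with $m_j$ in place of $n$.

Given $\Gamma_j$, regard all $\kn_i$, and all $[i]A$ with $\rk A\le m_j$, as
letters.
Let $\Delta_j$ consist of the members of $\Gamma_j^+$ that are Boolean
combinations of letters and sentences.
By 2 for $\Gamma_j$, Lemma~\ref{lemma:flexible} applies to $\Delta_j$ and yields
sentences $\rho_j(p)$ of rank at most $m_{j+1}$.
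By Lemma~\ref{lemma:labelled}, the assignments induced through $\rho_j$ are
exactly those found at states of labelled models of $\Gamma_j$. Put
\[\Gamma_{j+1}:=\Gamma_j\cup\{p\lequiv\rho_j(p):p\text{ a letter}\}.\]
To check 2 for $\Gamma_{j+1}$, let $\tau$ be a completion.
The assignment that it induces is found at a state $s_0$ of a labelled model of
$\Gamma_j$.
Relabel $s_0$ with $\tau$.
Relabel every other state with some completion that induces the assignment found
at that state.
No label changes up to rank $m_j$.
So we still have a labelled model of $\Gamma_j$, and all letters keep their
values.
It is therefore a labelled model of $\Gamma_{j+1}$.

Now put $\kappa_i:=\rho_0(\kn_i)$, and $F_i(A):=\rho_j([i]A)$ for the least $j$
with $\rk A\le m_j$.
Then $F_i$ is computable, and $\rk F_i(A)\le\rk A+n+2b$.
For a $U$-formula $\gamma$ of any level, let $\gamma^F$ be the sentence obtained
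by replacing $\kn_i$ with $\kappa_i$ and $[i]$ with $F_i$, from the inside out.
By induction on $\gamma$, the equivalence $\gamma\lequiv\gamma^F$ holds
throughout the labelled models of $\Gamma_j$ for all large $j$.
Using 2 for such a $j$ with $m_j\ge\rk\gamma^F$, we obtain:
\begin{equation}\label{equation:transfer}
\text{if $\gamma$ holds throughout all labelled models of $\Gamma$, then }
U\vdash\gamma^F.
\end{equation}
Apply \eqref{equation:transfer} to the Boolean commutation laws, to $[i]A$ for
theorems $A$ of $U$, and to $\sigma\limp[i]\sigma$ for $\Sigma_1$-sentences
$\sigma$.
This shows that $F_i$ satisfies the hypotheses of
Theorem~\ref{theorem:Representation}.
Let $K_i$ be the resulting interpretation.
By induction, $U\vdash\gamma^*\lequiv\gamma^F$ for all $\gamma$.
Finally, apply \eqref{equation:transfer} to $\Gamma$ and to the instances of
$\Lambda$.
\end{proof}

\begin{definition}
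A decider logic $\Lambda$ is \emph{suitable} for $U$ if it is consistent and
r.e., and if in addition $U$ is a set theory or there is a $\Lambda$-frame with
one state.
\end{definition}

\begin{lemma}[Pasting]\label{lemma:pasting}
Let $\Lambda$ be suitable for $U$, and let $U+\theta$ be consistent.
Every realisation in $U+\theta$ that obeys $\Lambda$ coincides, in models of
$U+\theta$, with a realisation in $U$ that obeys $\Lambda$.
\end{lemma}
\begin{proof}
We may assume that $U+\neg\theta$ is consistent.
It has a realisation that obeys $\Lambda$.
Indeed, given a one-state frame, we use identity interpretations and take each
$\kappa_i$ to be $\top$ or $\bot$.
For a set theory, we apply Theorem~\ref{theorem:Criterion} with
$\Gamma=\emptyset$ to constant labellings of the canonical frame of $\Lambda$.
Now combine the two realisations by cases on $\theta$.
Every interpretation preserves the truth value of $\theta$, so the combination
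obeys $\Lambda$.
\end{proof}

To bring in provability, we record the order in which boxed formulas became
true.
Let $\Phi$ be a finite set of ordinary formulas that is closed under
subformulas.
A \emph{position} is a finite, possibly empty, sequence of disjoint non-empty
sets of formulas $\Box\psi\in\Phi$.
We write $t\ini t'$ if $t$ is an initial segment of $t'$, and $t\pini t'$ if it
is a proper one.

\begin{definition}[Charts]
A \emph{chart} for $\Lambda$ and $\Phi$ is a $\Lambda$-frame with a set
$\tp(s)\subseteq\Phi$ and a position $h(s)$ at every state $s$, such that:
\begin{description}
\item[(C1)] for formulas in $\Phi$, membership in $\tp(s)$ follows the truth
 clauses for $\kn_i$, $\neg$, $\land$, and $[i]$;
\item[(C2)] the boxed formulas in $\tp(s)$ are those that occur in $h(s)$, and
 $h(s)\ini h(f_i(s))$ for all $i$;
\item[(C3)] if $\Box\psi\in\Phi\setminus\tp(s)$, then there is $s'$ with
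 $h(s)\pini h(s')$, $\psi\notin\tp(s')$, and $\chi\in\tp(s')$ for all
 $\Box\chi\in\tp(s)$.
\end{description}
The chart \emph{refutes} $\phi\in\Phi$ if $\phi\notin\tp(s)$ for some $s$.
\end{definition}

\begin{lemma}\label{lemma:Solovay}
Let $U$ be $\Sigma_1$-sound and $\Lambda$ suitable for $U$.
If a chart for $\Lambda$ refutes $\phi$, then $U\nvdash\phi^*$ for some
realisation that obeys $\Lambda$ and some valuation.
\end{lemma}
\begin{proof}
See Appendix~\ref{appendix:Solovay}.
\end{proof}

\begin{theorem}[Arithmetical adequacy]\label{theorem:Adequacy}
Let $U$ be a $\Sigma_1$-sound set theory or arithmetic, and let $\Lambda$ be a
consistent r.e.\ decider logic.
If $U$ is an arithmetic, assume that $\Lambda$ has a one-state frame.
Then for every ordinary formula $\phi$, the following are equivalent:
\begin{enumerate}
\item $\PL\vdash\phi$;
\item $U\vdash\phi^*$ for every realisation that obeys $\Lambda$ and every
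 valuation;
\item no chart for $\Lambda$ refutes $\phi$.
\end{enumerate}
\end{theorem}
\begin{proof}
Proposition~\ref{proposition:Soundness} leads from 1 to 2, and
Lemma~\ref{lemma:Solovay} from 2 to 3.
So suppose that $\PL\nvdash\phi$, and let $\Phi$ be the set of subformulas of
$\phi$.
On the canonical frame of $\PL$, put $\tp(s):=s\cap\Phi$.
Then (C1) holds, and some $\tp(s)$ omits $\phi$.

By comparison, the relation $(\psi\preccurlyeq\chi)\in s$ totally preorders the
boxed formulas $\Box\psi,\Box\chi$ of $\tp(s)$.
Let $h(s)$ list its equivalence classes in increasing order.
We claim that $h(s)\ini h(s')$ whenever $s'$ contains all formulas of $s$ that
have one of the three persistent forms.
Let $\Box\chi\in\tp(s)$ and $\Box\psi\in\Phi$.
Then $s$ contains either $\psi\preccurlyeq\chi$, and hence $\Box\psi$, or else
$\chi\prec\psi$.
Whichever it contains also belongs to $s'$.
So the old boxed formulas keep their order in $s'$, and the new ones come
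strictly later.
This proves the claim, and with it (C2).

For (C3), let $\Box\psi\notin s$.
The set $\{\chi:\Box\chi\in s\}\cup\{\Box\psi,\neg\psi\}$ is consistent, since
otherwise $\Box(\Box\psi\limp\psi)\in s$, contrary to L\"ob's axiom.
Extend it to a state $s'$.
By persistence and the claim, $h(s)\ini h(s')$.
The extension is proper because $\Box\psi\in s'$.
\end{proof}

\begin{corollary}[The provability logic of LDiiP]\label{corollary:LDiiP}
Let $\Gamma_{\kn}$ be an r.e.\ set of Boolean combinations of the $\kn_i$ that
hold when all $\kn_i$ are true.
Let $\Lambda$ be LDiiP over $\Gamma_{\kn}$, and let $U$ be $\Sigma_1$-sound.
Then the conditions of Theorem~\ref{theorem:Adequacy} are also equivalent to
$\PLm\vdash\phi$.
They are decidable if the propositional consequences of $\Gamma_{\kn}$ are.
\end{corollary}

The axioms for pairing, signing, and encryption in \cite{LiP} all hold when all
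$\kn_i$ are true.

\begin{proof}
The one-state frame with all $\kn_i$ true is a $\Lambda$-frame.
Let $\Phi$ consist of the subformulas of $\phi$ and the $\kn_i$ for which $[i]$
occurs in $\phi$.
A \emph{type} is a subset of $\Phi$ that follows the Boolean truth clauses and
whose values for the $\kn_i\in\Phi$ are consistent with $\Gamma_{\kn}$.
A set $S$ of types is \emph{good} if for every $w\in S$:
\begin{itemize}
\item[(a)] for every $[i]$ in $\phi$, some $v\in S$ contains $\kn_i$ and the
 boxed formulas of $w$, satisfies $\psi\in v\Leftrightarrow[i]\psi\in w$ for all
 $[i]\psi\in\Phi$, and equals $w$ if $\kn_i\in w$;
\item[(b)] for every $\Box\psi\in\Phi\setminus w$, some $v\in S$ omits $\psi$,
 contains $\Box\psi$, and contains $\chi$ and $\Box\chi$ for all
 $\Box\chi\in w$.
\end{itemize}
If $\PLm\nvdash\phi$, then the traces on $\Phi$ of the maximal $\PLm$-consistent
sets form a good set with a member that omits $\phi$.

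Conversely, let $S$ be such a set.
Add the type $w_\top$ of the one-state frame in which all variables, all
$\kn_i$, and all boxed formulas count as true.
The set stays good.
For each $w\in S$, fix values for all $\kn_i$ that agree with $w$ and satisfy
$\Gamma_{\kn}$, making them all true for $w_\top$.
Put $g_i(w):=w$ if $\kn_i$ is true for $w$.
Otherwise, let $g_i(w)$ be a witness for (a) if $[i]$ occurs in $\phi$, and
$w_\top$ if it does not.

Take as states the pairs $(t,w)$ of a type $w\in S$ and a position $t$ that
lists exactly the boxed formulas of $w$.
If $v$ contains these, let $t\cdot v$ be $t$ followed by the set of the further
boxed formulas of $v$, if there are any.
Put $f_i(t,w):=(t\cdot g_i(w),g_i(w))$.
Then $\kn_i$ holds at all values of $f_i$, and $f_i$ fixes the states at which
$\kn_i$ holds.
So this is a $\Lambda$-frame.
With the two projections as $h$ and $\tp$, it is a chart by (a) and (b), and it
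refutes $\phi$.
By Theorem~\ref{theorem:Adequacy}, $\PL\nvdash\phi$, and hence
$\PLm\nvdash\phi$.

Thus underivability in either system is equivalent to the existence of such a
set $S$.
Under the last hypothesis, this can be checked by a finite search.
\end{proof}

\begin{corollary}[Universality]\label{corollary:Universality}
Let $\Lambda$ be suitable for $U$, where $U$ need not be sound.
Then there are a single realisation that obeys $\Lambda$ and a single valuation
such that for all pure $\phi$, $U\vdash\phi^*$ if and only if $\phi\in\Lambda$.
\end{corollary}
\begin{proof}
The theory $U':=U+\neg\Con(U)$ is consistent, by the second incompleteness
theorem, and it is ample.
Take one letter for each pure formula, and let $\Delta$ say that the true
letters form a maximal $\Lambda$-consistent set.
Lemma~\ref{lemma:flexible} for $U'$ and $n_0$ gives sentences $\rho(\phi)$ of
bounded rank.
Let $\Gamma$ consist of all $\kn_i\lequiv\rho(\kn_i)$ and all
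$[i]\rho(\phi)\lequiv\rho([i]\phi)$.

A completion $\tau$ of $U'$ induces a state $s_0$ of the canonical frame of
$\Lambda$.
Label $s_0$ with $\tau$.
Label every other state $s$ with a completion that induces $s$ and agrees with
$\tau$ up to rank $n_0$.
This is a labelled model of $\Gamma$.
So Theorem~\ref{theorem:Criterion} gives a realisation in $U'$, which
Lemma~\ref{lemma:pasting} extends to $U$.
With $P^*:=\rho(P)$, induction shows that $U'\vdash\phi^*\lequiv\rho(\phi)$.
If $\phi\notin\Lambda$, then $U'\nvdash\rho(\phi)$.
\end{proof}

\begin{fact}[PA and ZF differ]\label{fact:separation}
Some decidable extension of LDiiP over $\emptyset$ is obeyed by a realisation in
every set theory, but by none in any arithmetic that is true in $\mathbb N$.
\end{fact}
\begin{proof}
Take the logic of the following frame on the states $1,2$.
For $i=1,2$, the function $f_i$ is constantly $i$, and $\kn_i$ holds only at
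$i$.
All other $f_i$ are the identity, with $\kn_i$ true everywhere.
Corollary~\ref{corollary:Universality} covers set theories.

Suppose that a true arithmetic has such a realisation.
The logic contains $\kn_1\lor\kn_2$, so by symmetry let
$\mathbb N\models\kappa_1$.
The logic contains $[2]\neg\kn_1$, so the model $\MM$ that $K_2$ defines in
$\mathbb N$ is non-standard.
By (B3), so is the model $\MM'$ that $K_1$ defines in $\MM$.
The logic also contains $\kn_1\limp([2][1]P\lequiv P)$, so
$\MM'\equiv\mathbb N$.
But no non-standard model of true arithmetic is arithmetically definable
\cite{Fef}: it would code every arithmetical set, and so bound the complexity of
them all.
\end{proof}

\section{Conclusion}
Interpretations provide negation-complete proofs of the full strength of PA and
ZF.
Under the assumptions of Theorem~\ref{theorem:Adequacy}, their interaction with
provability is exhausted by the persistence of proofs and of the order of
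proofs.
We have not determined which logics without a one-state frame can be realised in
PA.
Nor have we treated interpretations with parameters, or the formulas that are
always true rather than always provable.

\begin{thebibliography}{99}\small
\bibitem{Art} S.~Artemov. Explicit provability and constructive semantics.
\emph{Bull.\ Symbolic Logic} 7, 2001.
\bibitem{Ash} C.~J.~Ash. Recursive labelling systems and stability of recursive
structures in hyperarithmetical degrees. \emph{Trans.\ AMS} 298, 1986.
\bibitem{Bel} F.~Bellissima. On the lattice of extensions of the modal logics
$\mathrm{KAlt}_n$. \emph{Arch.\ Math.\ Logic} 27, 1988.
\bibitem{Ber} A.~Berarducci. The interpretability logic of Peano arithmetic.
\emph{J.\ Symbolic Logic} 55, 1990.
\bibitem{DGHT} A.~Day, N.~Greenberg, M.~Harrison-Trainor, and D.~Turetsky.
Iterated priority arguments in descriptive set theory.
\emph{Bull.\ Symbolic Logic} 30, 2024.
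\bibitem{Ena} A.~Enayat. Variations on a Visserian theme. arXiv:1702.07093.
\bibitem{Fef} S.~Feferman. Arithmetically definable models of formalized
arithmetic. \emph{Notices AMS} 5, 1958.
\bibitem{FV} H.~Friedman and A.~Visser. When bi-interpretability implies
synonymy. arXiv:2506.01028.
\bibitem{Fri} S.-D.~Friedman. The stable core. \emph{Bull.\ Symbolic Logic} 18,
2012.
\bibitem{GS} D.~Guaspari and R.~Solovay. Rosser sentences.
\emph{Ann.\ Math.\ Logic} 16, 1979.
\bibitem{HP} P.~H\'ajek and P.~Pudl\'ak.
\emph{Metamathematics of First-Order Arithmetic}. Springer, 1993.
\bibitem{Hen} P.~Henk. Kripke models built from models of arithmetic. In
\emph{Logic, Language, and Computation (TbiLLC 2013)}. Springer, 2015.
\bibitem{JE} D.~Jensen and A.~Ehrenfeucht. Some problem in elementary
arithmetics. \emph{Fund.\ Math.} 92, 1976.
\bibitem{JMV} J.~Joosten, L.~Mikec, and A.~Visser. Feferman interpretability.
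arXiv:2406.18506.
\bibitem{Kni} J.~Knight. True approximations and models of arithmetic. In
\emph{Models and Computability}. Cambridge University Press, 1999.
\bibitem{LiP} S.~Kramer. A logic of interactive proofs (formal theory of
knowledge transfer). arXiv:1201.3667.
\bibitem{LDiiP} S.~Kramer. Logic of negation-complete interactive proofs (formal
theory of epistemic deciders). arXiv preprint, August 2012.
\bibitem{KL} G.~Kreisel and A.~L\'evy. Reflection principles and their use for
establishing the complexity of axiomatic systems.
\emph{Z.\ Math.\ Logik Grundlagen Math.} 14, 1968.
\bibitem{Kri} S.~Kripke. ``Flexible'' predicates of formal number theory.
\emph{Proc.\ AMS} 13, 1962.
\bibitem{Kur} T.~Kurahashi. Rosser provability and normal modal logics.
\emph{Studia Logica} 108, 2020.
\bibitem{Lin} P.~Lindstr\"om. \emph{Aspects of Incompleteness}. Second edition,
ASL, 2003.
\bibitem{Mon} A.~Montalb\'an. Priority arguments via true stages.
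\emph{J.\ Symbolic Logic} 79, 2014.
\bibitem{Sco} D.~Scott. Algebras of sets binumerable in complete extensions of
arithmetic. In \emph{Recursive Function Theory}. AMS, 1962.
\bibitem{Sha} V.~Shavrukov. The logic of relative interpretability over Peano
arithmetic. Preprint, Steklov Institute, 1988.
\bibitem{Sol} R.~Solovay. Provability interpretations of modal logic.
\emph{Israel J.\ Math.} 25, 1976.
\bibitem{Str} C.~Stranneg{\aa}rd. Interpretability over Peano arithmetic.
\emph{J.\ Symbolic Logic} 64, 1999.
\end{thebibliography}

\appendix
\section{Remaining proofs}\label{appendix:Proofs}

\subsection{Proof of Theorem~\ref{theorem:Representation}}
\label{appendix:Representation}
Let $\MM\models U$.
By Condition~1, $T:=\{A:\MM\models F(A)\}$ is a completion of $U$.
We define a model of $T$ inside $\MM$ by parameter-free formulas that do not
depend on $\MM$.
These formulas are the required $K$.
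Numbers, sentences, and consistency are meant in the sense of $\MM$ unless we
call them standard.
Consistency refers to pure first-order logic.
The members of $T$ are standard.

\subsubsection{Approximating $T$ rank by rank}
For standard $n$ and $A$, let $\Rfl_n(A)$ be the conjunction of $E$ with
``every logical consequence of $A$ of rank at most $n$ satisfies $\Tr_n$.''
Its rank is at most $n+c$, for a constant $c$ independent of $n$ and $A$.
By (B1) and (B2), $U\vdash A\limp\Rfl_n(A)$.
By (B1), it holds in $\MM$ that $\Rfl_n(A)$ implies every consequence of $A$ of
rank at most $n$.

Put $\hat n:=n+1+c$.
A \emph{datum} is a set of sentences, required to be finite if $U$ is an
arithmetic.
For standard $n$, let $D_n$ be the set of sentences of rank at most $\hat n$ on
which the algorithm for $F$ returns a sentence that has rank at most $\hat n+d$
and satisfies $\Tr_{\hat n+d}$.
If $U$ is an arithmetic, we count only sentences and computations with codes
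below $\nu$, where $\nu$ is the least witness of a fixed formula that shows $U$
to be $\omega$-inconsistent.
This $\nu$ is non-standard.
So in both cases $D_n$ is a datum, and its standard members are exactly the
members of $T$ of rank at most $\hat n$.

From any sequence $g_0,g_1,\dots$ of data, we define complete consistent
theories $Y_n$ and sets
$\emptyset=\Theta_{-1}\subseteq\Theta_0\subseteq\Theta_1\subseteq\cdots$.
Take the longest initial segment of $g_n$, in the order of codes, that is
consistent with $\Theta_{n-1}$.
Let $Y_n$ be a completion of this segment together with $\Theta_{n-1}$.
Let $\Theta_n$ consist of the members of $Y_n$ of rank at most $n+1$.

In a set theory, we take the Lindenbaum completion.
In an arithmetic, we must keep the complexity of the $Y_n$ bounded, and we use
Scott's argument \cite{Sco}.
PA proves the consistency of $\mathrm I\Sigma_1$.
So by the arithmetised completeness theorem \cite{HP}, it defines a model
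$\mathfrak H$ of $\mathrm I\Sigma_1$, together with its satisfaction relation,
that has an element above all numerals.
For $e\in\mathfrak H$, let $W_e$ be the set of $x$ such that, in $\mathfrak H$,
the $\bar x$-th bit of $e$ is $1$.
Suppose that a consistent theory consists of a finite set and of the members of
$W_e$ up to some rank.
For each numeral $\bar x$, the model $\mathfrak H$ codes a set that decides all
sentences below $\bar x$, contains the members of the theory below $\bar x$, and
has no refutation below $\bar x$.
By $\Sigma_1$-overspill in $\mathfrak H$, some $W_{e'}$ is a completion of the
theory.
We take the $e'$ with the least code.
Thus the definition of the $Y_n$ is a recursion on numbers.

\begin{lemma}\label{lemma:data}
Let $n$ be standard, and let $g_j=D_j$ for all $j\le n$.
Then $Y_n$ contains every member of $T$ of rank at most $\hat n$, and every
$A\in T$ is consistent with $\Theta_n$.
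\end{lemma}
\begin{proof}
First, every $A\in T$ is consistent with $\Theta_{-1}$.
Indeed $\Con(A)\in T$ by (B2), whereas $\MM\models\neg\Con(A)$ would put
$\neg\Con(A)$ into $T$ by Condition~2.

Now suppose that every member of $T$ is consistent with $\Theta_{n-1}$.
The members of $D_n$ below any standard bound have their conjunction in $T$.
So they all enter $Y_n$, which is the first claim.
In particular, $\Rfl_{n+1}(A)\in Y_n$ for every $A\in T$.
If $A$ refuted a conjunction of members of $\Theta_n$, then so would
$\Rfl_{n+1}(A)$, and $Y_n$ would be inconsistent.
\end{proof}

\subsubsection{Stages}
No single formula need define all the $D_n$.
We therefore guess them along a definable well-ordered class of \emph{stages}.

\begin{lemma}\label{lemma:stages}
There are relations $s\sqsubseteq_n t$, which imply $s\le t$, and data $g_n(t)$,
both definable uniformly in $n$, such that:
\begin{description}
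\item[(S1)] $s\sqsubseteq_{n+1}t$ implies $s\sqsubseteq_n t$;
\item[(S2)] if $r<s$, $r\sqsubseteq_m t$, $s\sqsubseteq_n t$, and $m\le n+1$,
 then $r\sqsubseteq_m s$;
\item[(S3)] if $s\sqsubseteq_n t$, then $g_j(s)=g_j(t)$ for all $j\le n$;
\item[(S4)] for each standard $n$, there is an unbounded class $X_n$, definable
 without parameters, such that $X_{n+1}\subseteq X_n$, $s\sqsubseteq_n t$ for
 all $s<t$ in $X_n$, and $g_j(t)=D_j$ for all $t\in X_n$ and $j\le n$.
\end{description}
\end{lemma}
\begin{proof}[Proof for set theories]
The stages are the non-zero ordinals.
Let $s\sqsubseteq_n t$ mean that $s\le t$ and that $V_s$ is elementary in $V_t$
for formulas of rank at most $\hat n+d$.
Define $g_n(t)$ like $D_n$, with truth in $V_t$ in place of $\Tr_{\hat n+d}$.
Then (S1) and (S3) are immediate.

For (S2), put $k:=\hat m+d$.
Both $V_r$ and $V_s$ are elementary in $V_t$ for rank $k-1$, and hence so is
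$V_r$ in $V_s$.
Consider $\exists\vec x\,\psi$ with $\rk\psi\le k-1$ and parameters in $V_r$.
Its truth passes from $V_r$ to $V_s$, from $V_s$ to $V_t$, and from $V_t$ back
to $V_r$.
So $V_r$ is elementary in $V_s$ for rank $k$.

For (S4), let $X_n$ consist of the $t$ such that $V_t$ is elementary in the
universe for rank $\hat n+d$, as expressed by partial satisfaction.
This class is unbounded by the reflection theorem of ZF.
\end{proof}

\begin{proof}[Proof for arithmetics]
The stages are the numbers.
Here we use the usual language with terms.
A $\Pi_0$-formula is a bounded formula, and a $\Pi_{n+1}$-formula is one of the
form $\neg\exists x\,\pi$ with $\pi$ in $\Pi_n$.
We define orders $\le_n$, functions $p_n$, and a relation of \emph{$n$-belief}
between stages and $\Pi_n$-sentences.
The definition is primitive recursive in $n$ and the stages.
\begin{itemize}
\item The order $\le_0$ is $\le$. Every stage $0$-believes exactly the true
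 bounded sentences.
\item A number $j$ is \emph{$n$-confirmed} at $t$ if it codes a $\Pi_n$-formula
 $\pi(x)$ and $t$ $n$-believes $\pi(\bar x)$ for some $x\le t$.
\item The value $p_n(t)$ is the least number that differs from $p_n(s)$ for all
 $s<_n t$ and that is either odd or equal to $2j$ for a $j$ that is
 $n$-confirmed at $t$.
\item We put $s\le_{n+1}t$ if $s\le_n t$ and $p_n(r)>p_n(s)$ whenever
 $s<_n r\le_n t$.
\item If $j$ codes $\pi(x)$, then $t$ $(n+1)$-believes $\neg\exists x\,\pi$ if
 $2j<p_n(t)$ and $2j\ne p_n(s)$ for all $s\le_n t$.
\end{itemize}

By induction, $\le_n$ is a partial order contained in $\le$ in which the
predecessors of any stage form a chain.
For transitivity, let $s\le_{n+1}r\le_{n+1}t$ and $s<_n u\le_n t$.
Then $u\le_n r$ or $r<_n u$, and in both cases $p_n(u)>p_n(s)$.
The chain property of $\le_{n+1}$ follows from:
\begin{equation}\label{equation:club}
\text{if $r<s$, $r\le_{n+1}t$, and $s\le_n t$, then $r\le_{n+1}s$.}
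\end{equation}
This holds because $r\le_n s$ by the chain property of $\le_n$, and every
$u\le_n s$ satisfies $u\le_n t$.

For standard $n$, define classes $Z_n$.
Let $Z_0$ contain all stages.
Let $Z_{n+1}$ consist of the $s\in Z_n$ with $p_n(r)>p_n(s)$ for all later
$r\in Z_n$. We claim:
\begin{itemize}
\item[(i)] $Z_n$ is unbounded;
\item[(ii)] for $t\in Z_n$, we have $s\le_n t$ if and only if $s\le t$ and
 $s\in Z_n$;
\item[(iii)] all $n$-beliefs of stages in $Z_n$ are true;
\item[(iv)] every true $\Pi_n$-sentence is $n$-believed by all large enough
 stages in $Z_n$.
\end{itemize}
This is clear for $0$. Assume it for $n$.
By (ii), $p_n$ is injective on $Z_n$, and so tends to infinity there.
Above any bound, the member of $Z_n$ that minimises $p_n$ lies in $Z_{n+1}$.
This gives (i).
If $s\le_{n+1}t\in Z_{n+1}$, then $p_n(r)>p_n(s)$ holds for the $r\in Z_n$ with
$s<r\le t$ by definition, and for those with $r>t$ because
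$p_n(r)>p_n(t)\ge p_n(s)$.
So $s\in Z_{n+1}$.
The other half of (ii) is immediate.

Next, let $j$ code $\pi(x)$.
Then $2j$ is a value of $p_n$ on $Z_n$ exactly if $\exists x\,\pi$ is true.
One direction is (iii) for $n$.
For the other, if $\exists x\,\pi$ is true and $2j$ is never a value, then (iv)
for $n$ keeps $p_n$ below $2j$ from some point on, which is impossible.
Finally, at $t\in Z_{n+1}$, all values of $p_n$ on $Z_n$ below $p_n(t)$ have
already been taken.
This gives (iii) and (iv) for $n+1$.

The formula ``$y$ codes $D_n$'' has rank $n+O(1)$.
So there are a constant $e$ and a primitive recursive sequence of
$\Pi_{n+e}$-formulas $\pi_n$ such that, for standard $n$, it is equivalent to
$\exists u\,\pi_n(y,u)$.
Say that $s$ \emph{suggests} $y\le s$ for $n$ if it $(n+e)$-believes
$\pi_n(\bar y,\bar u)$ for some $u\le s$.
Say that $t$ is \emph{$n$-informed} if some $s\le_{n+e}t$ makes a suggestion for
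$n$.
In that case, let $g_n(t)$ be the set of sentences coded by the least suggestion
of the first such $s$.
Otherwise let $g_n(t):=\emptyset$.

Let $s\sqsubseteq_n t$ mean that $s\le_{n+e}t$ and $s$ is $j$-informed for all
$j\le n$.
Then (S1) is clear, and (S2) follows from \eqref{equation:club}.
For (S3), note that the $\le_{j+e}$-predecessors of $s$ form an initial segment
of those of $t$.
For (S4), let $X_n$ consist of the members of $Z_{n+e}$ that are $j$-informed
for all $j\le n$, and use (i)--(iv).
\end{proof}

\subsubsection{The model}
Let $\Theta(t)$ be the union of the sets $\Theta_n$ obtained from the data
$g_0(t),g_1(t),\dots$
It is complete and consistent.
By (S3), if $s\sqsubseteq_n t$, then $\Theta(s)$ and $\Theta(t)$ agree up to
rank $n+1$.

We use Henkin constants indexed by pairs of stages, and we code sentences with
such constants by stages.
By recursion on $t$, we introduce constants and define theories $G_t$.
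Let $Q_t$ be the set of sentences with code below $t$ all of whose constants
were introduced before $t$.
The \emph{commitments} of $t$ are
\[C_t:=\{\phi:\ \phi\in G_s,\ \rk\phi\le n,\ \text{and }s\sqsubseteq_n t,
\text{ for some $n$ and some }s<t\}.\]
Start from $\Theta(t)\cup C_t$.
For each $\exists x\,\psi\in Q_t$, introduce a new constant $c$ and add
$\exists x\,\psi\limp\psi(c)$.
Then go through $Q_t$ in the order of codes, adding each sentence if this is
consistent and its negation otherwise.
Let $G_t$ be the deductive closure of the result, in the language of the
constants introduced up to and including $t$.

In a set theory, this is an ordinary transfinite recursion.
In an arithmetic, each stage adds only finitely many sentences to
$\Theta(t)\cup C_t$.
Given the finite list of these additions up to $t$, membership in $G_t$ is
expressed by the existence of a finite derivation from the uniformly definable
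$\Theta(s)$, $s\le t$.
So this is again a recursion on numbers.

\begin{lemma}
Every $G_t$ is consistent.
\end{lemma}
\begin{proof}
We use induction on $t$ in $\MM$.
It suffices to show that $\Theta(t)\cup C_t$ is consistent.
If it is not, choose a least $k$ and stages $s_1\le\dots\le s_k<t$ with
\[s_j\sqsubseteq_{m_j}t,\qquad\phi_j\in G_{s_j},\qquad\rk\phi_j\le m_j,\]
such that $\Theta(t)$ refutes $\phi_1\land\dots\land\phi_k$.
If $s_j=s_{j+1}$, we could merge $\phi_j$ with $\phi_{j+1}$.
We could also merge them if $s_j<s_{j+1}$ and $m_j\le m_{j+1}$, since then
$\phi_j\in G_{s_{j+1}}$ by (S2).
Hence the $s_j$ strictly increase and the $m_j$ strictly decrease.

Put $\psi_j:=\phi_j\land\dots\land\phi_k$, which has rank at most $m_j$.
We show by downward induction that $\psi_j$ is consistent with $G_{s_j}$.
This is clear for $j=k$.
Suppose that it holds for $j+1$ but fails for $j$.
Then $G_{s_j}$ refutes $\psi_{j+1}$.
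Replace the constants of $\psi_{j+1}$ that were introduced after $s_j$ by
variables $\vec y$.
The sentence $\chi:=\neg\exists\vec y\,\psi_{j+1}$ belongs to $G_{s_j}$ and has
rank at most $m_{j+1}+1\le m_j$.
By (S1) and (S2), $s_j\sqsubseteq_{m_{j+1}+1}s_{j+1}$.
So $\chi\in G_{s_{j+1}}$, contrary to the claim for $j+1$.

Thus $\psi_1$ is consistent with the complete theory $\Theta(s_1)$.
Quantifying all its constants existentially gives a member of $\Theta(s_1)$ of
rank at most $m_1+1$, and hence a member of $\Theta(t)$.
Since $\Theta(t)$ is consistent and has no Henkin constants, it does not refute
$\psi_1$.
This is a contradiction.
\end{proof}

For standard $n$, let $J_n$ consist of the sentences of rank at most $n$ that
belong to $G_t$ for some $t\in X_n$.
By (S4), each of them then belongs to $G_{t'}$ for all later $t'\in X_n$.
Every sentence in introduced constants lies in $Q_t$ for all large $t$.
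Hence $J_n$ is consistent, decides all such sentences of rank at most $n$, and
contains a witnessing instance of each of its existential members.
Since $X_n$ is unbounded in $X_0$, the sets $J_n$ and $J_0$ have the same atomic
sentences.

Let $\mathfrak N$ be the structure whose elements are the introduced constants
and whose relations, including equality, are read from $J_0$.
It is defined by fixed formulas without parameters.
By induction on a standard formula $\phi(\vec x)$ of rank at most $n$, we have
$\mathfrak N\models\phi(\vec c)$ if and only if $\phi(\vec c)\in J_n$.
In particular, equality is a congruence.
By (S4) and Lemma~\ref{lemma:data}, $J_n$ contains all members of $T$ of rank at
most $n$.
So $\mathfrak N\models T$.\qed

\subsection{Proof of Lemma~\ref{lemma:flexible}}\label{appendix:flexible}
Let $\Delta^m$ consist of the members of $\Delta$ that are enumerated in fewer
than $m$ steps and mention only letters $p_j$ with $j<m$.
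Inside $U$, call a binary string of length $m$ \emph{admissible} if it makes
$\Delta^m$ true when the sentences are evaluated by $\Tr_n$.
The admissible strings form a tree.
The \emph{default path} is its leftmost infinite branch if the tree is infinite,
and its leftmost longest string otherwise.

We define a formula $\rho(x)$ by the diagonal lemma.
For a string $w$, let $\rho_w$ be the conjunction, over $j<|w|$, of
$\rho(\bar j)$ or its negation, according to the bit $w(j)$.
A \emph{challenge} is a number $u$ that codes a triple $(q,\beta,w)$ such that:
\begin{itemize}
\item $\beta$ is a sentence of rank at most $n$ with $\Tr_n(\beta)$;
\item $q$ is a $U$-proof of $\beta\limp\neg\rho_w$;
\item $w$ has an admissible extension of length $u$.
\end{itemize}
(The coding is such that $u\ge|w|$.)
If there is a challenge, let $\pi$ be the leftmost such extension for the least
challenge.
Otherwise let $\pi$ be the default path.
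The formula $\rho(x)$ says that $\pi(x)$ is defined and equals $1$.
It results from substituting $\Tr_n$ and numerals into a fixed formula.
So the sentences $\rho(p_j):=\rho(\bar j)$ have rank at most $n+b$ for a fixed
$b$, and they can be computed as required.

No model of $U$ has a standard challenge.
Otherwise its least challenge $(q,\beta,w)$ would be standard.
Then $\beta$ would be true in the model and $q$ would be a real proof, so
$\rho_w$ would be false.
But $\pi$ extends $w$, so $\rho_w$ is true.

By the hypothesis on $\Delta$, every model of $U$ has admissible strings of all
standard lengths.
So in either case of its definition, $\pi$ is defined at all standard numbers,
and its standard initial segments are admissible.
Hence every induced assignment satisfies $\Delta$.

Conversely, let an assignment $\alpha$ satisfy $\Delta$ and agree on sentences
with $\MM\models U$.
Suppose that no completion induces $\alpha$.
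By compactness, $U\vdash\beta\limp\neg\rho_w$ for some $\beta$ of rank at most
$n$ that is true in $\MM$ and some initial segment $w$ of the values that
$\alpha$ gives to the letters.
In $\MM$, the longer initial segments of these values are admissible extensions
of $w$.
So $\MM$ has a standard challenge, which is impossible.\qed

\subsection{Proof of Lemma~\ref{lemma:Solovay}}\label{appendix:Solovay}
Call $(h(s),\tp(s))$ the \emph{world} of the state $s$.
The chart may be infinite, but its set $\WW$ of worlds is finite.
We write a world as $w=(h_w,\tp_w)$.
The positions $h_w$, together with a new root $o$ below them all, form a finite
tree under $\ini$.
Put $oRw$ for all $w$.
For $t\ne o$, put $tRw$ if $t\pini h_w$ and $\chi\in\tp_w$ for every $\Box\chi$
that occurs in $t$. Then
\begin{equation}\label{equation:R}
t\ini t'\text{ and }t'Rw\text{ imply }tRw.
\end{equation}

\subsubsection{The sentences}
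A first construction selects a position.
Code triples so that each has arbitrarily large codes.
By the recursion theorem, define a primitive recursive function $H$ with
$H(0):=o$.
Put $H(p+1):=h_w$ if $p$ codes a triple $(n,q,w)$ such that
\[n\le p,\quad H(p)\pini h_w,\quad H(n)Rw,\quad
\text{and $q$ is a $U_n$-proof of }\neg\Lim_{h_w}.\]
Otherwise put $H(p+1):=H(p)$.
Here $\Lim_t$ says that $H$ takes the value $t$ and no value above $t$.
We write it in the form $\sigma_e\land\neg\sigma_{e'}$, so that its rank is at
most $n_0$.
PA proves that $H$ is monotone and that exactly one $\Lim_t$ holds.

A second construction selects a world at that position.
Let $\Ex_n(A)$ say that $\Prv_n(\beta\limp\neg A)$ for some sentence $\beta$ of
rank at most $n_0$ with $\Tr_{n_0}(\beta)$.
By (B1) and (B2), $U\vdash\Ex_m(A)\limp\neg A$ for every $m$, verifiably in PA.
We define sentences $L_w$, for $w\in\WW$, by simultaneous diagonalisation.
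A \emph{candidate} is a pair $(n,v)$ such that
\[\Lim_{h_v},\qquad H(n)Rv,\qquad\text{and }\Ex_n(L_v).\]
The sentence $L_w$ says that there is a candidate and that the lexicographically
least one has second component $w$.

\begin{description}
\item[(L1)] \emph{$U$ proves that exactly one of $\Lim_o$ and the $L_w$ holds,
and that $L_w\limp\Lim_{h_w}$.}

We only need a candidate when $\Lim_t$ holds with $t\ne o$.
Let $(n,q,w)$ cause the last move of $H$.
Then $(n,w)$ is a candidate, with $\beta:=\Lim_t$.

\item[(L2)] \emph{For every $m$, $U$ proves that no candidate $(n,v)$ has
$n\le m$. This is verifiable in PA.}

Otherwise the least candidate $(n,v)$ would have $n\le m$.
It would make both $L_v$ and $\Ex_m(L_v)$ true.

\item[(L3)] \emph{For $t\ne o$, $\PA\vdash\Lim_t\limp\Prv(\bigvee_{tRw}L_w)$.}

Reason in PA, and take $m$ with $H(m)=t$.
Then $U$ proves this equation.
By (L1) and (L2), $U$ proves that there is a least candidate $(n,v)$ and that
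$n>m$.
For this candidate $t\ini H(n)$ and $H(n)Rv$, so $tRv$ by \eqref{equation:R}.

\item[(L4)] \emph{If $tRw$, then $\PA\vdash\Lim_t\limp\neg\Prv(\neg L_w)$.}

Reason in PA, assuming $\Lim_t$ and $\Prv_n(\neg L_w)$.
By \eqref{equation:R}, $H(m)Rw$ for all $m$.
So $U$ proves that if $\Lim_{h_w}$ holds, then $(n,w)$ is a candidate.
By (L2), some $q$ is a $U_m$-proof of $\neg\Lim_{h_w}$, for some $m$.
At a large code of $(m,q,w)$, the function $H$ then moves from $t$ to $h_w$,
contrary to $\Lim_t$.

\item[(L5)] \emph{In $\mathbb N$, $H$ is constantly $o$. Every $L_w$ is
consistent with $U$.}

By (L1), (L3), and induction from the leaves of the tree, there is $N$ such that
$U\vdash L_w\limp\Prv^N(\bot)$ for all $w$, where $\Prv^N$ is the $N$-fold
iterate of $\Prv$.
If $H$ really moved, then $U$ would prove $\bigvee_wL_w$, and hence
$\Prv^N(\bot)$.
This contradicts $\Sigma_1$-soundness.
The second claim follows from (L4) with $t=o$.

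\item[(L6)] \emph{If a completion $\tau$ of $U$ contains $\Lim_{h_w}$, then some
completion contains $L_w$ and agrees with $\tau$ up to rank $n_0$.}

Otherwise $U_n\vdash\beta\limp\neg L_w$ for some standard $n$ and some
$\beta\in\tau$ of rank at most $n_0$.
Since $H(n)=o$, the theory $\tau$ says that $(n,w)$ is a candidate, contrary to
(L2).

\item[(L7)] \emph{If a completion $\tau$ of $U$ contains $\Lim_t$ and
$t\pini h_w$, then some completion contains $\Lim_{h_w}$ and all
$\Sigma_1$-sentences of $\tau$.}

Otherwise $U_n\vdash E\land(\sigma\limp\neg\Lim_{h_w})$ for some standard $n$
and some $\Sigma_1$-sentence $\sigma\in\tau$.
By (B1), $\tau$ contains $\Prv_n(\neg\Lim_{h_w})$.
Since $H(n)=o$, the theory $\tau$ says that $H$ moves on from $t$, contrary to
$\Lim_t$.
\end{description}

\subsubsection{The interpretations}
Let $U':=U+\neg\Lim_o$.
By (L5), it is consistent.
It proves $\exists p\,H(p)\ne o$ and refutes each instance, so it is ample.
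For $\psi\in\Phi$, put $S_\psi:=\bigvee\{L_w:\psi\in\tp_w\}$.
Consider the finite specification
\[\Gamma:=\{\kn_i\lequiv S_{\kn_i}:\kn_i\in\Phi\}\cup
\{[i]S_\psi\lequiv S_{[i]\psi}:[i]\psi\in\Phi\}.\]
We check Condition~2 of Theorem~\ref{theorem:Criterion} for $U'$ and $\Gamma$.

Let $\tau$ be a completion of $U'$.
It contains $L_w$ for exactly one $w$.
Choose a state $s_0$ with this world, and put $t_0:=h(s_0)$.
By (C2), the states $s$ with $t_0\ini h(s)$ are closed under all $f_i$, and so
form a $\Lambda$-frame.
Put $\tau_{t_0}:=\tau$.
Going up the tree from $t_0$, use (L7) to choose for each position $t$ a
completion $\tau_t$ that contains $\Lim_t$ and all $\Sigma_1$-sentences of the
completion at the immediate predecessor of $t$.
This predecessor is unique because positions record the order in which their
formulas became true.

Label $s_0$ with $\tau$.
By (L6), label every other state $s$, with world $v$ say, with a completion that
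contains $L_v$ and agrees with $\tau_{h(s)}$ up to rank $n_0$.
The $\Sigma_1$-sentences of a label depend only on the position of its state,
and they increase with the position.
So by (C2), this is a labelled model over $U'$.
The sentence $S_\psi$ holds at $s$ exactly if $\psi\in\tp(s)$.
So by (C1), it is a labelled model of $\Gamma$.

Theorem~\ref{theorem:Criterion} now gives a realisation in $U'$ that obeys
$\Lambda$ and makes $\Gamma$ provable.
Extend it to $U$ by Lemma~\ref{lemma:pasting}, and put $P^*:=S_P$ for
$P\in\Phi$.
We show by induction that
\[U'\vdash\psi^*\lequiv S_\psi\qquad\text{for all }\psi\in\Phi,\]
where $\Box$ is translated as provability in $U$.
Variables are immediate, and the Boolean cases follow from (L1).
The cases of $\kn_i$ and $[i]\psi$ follow from $\Gamma$, since $K_i$ is also a
self-interpretation of $U'$.

Consider $\Box\psi$.
By (L1) and the induction hypothesis, $U\vdash L_v\limp\psi^*$ if
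$\psi\in\tp_v$, and $U\vdash L_v\limp\neg\psi^*$ otherwise.
If $\Box\psi\in\tp_w$, then $\psi\in\tp_v$ whenever $h_wRv$.
So $U\vdash L_w\limp\Prv(\psi^*)$ by (L3).
If $\Box\psi\notin\tp_w$, then (C3) gives $v$ with $h_wRv$ and
$\psi\notin\tp_v$.
So $U\vdash L_w\limp\neg\Prv(\psi^*)$ by (L4).
This completes the induction.

Finally, the chart has a world $w$ with $\phi\notin\tp_w$.
Then $U\vdash L_w\limp\neg\phi^*$, and $L_w$ is consistent with $U$ by (L5).
Hence $U\nvdash\phi^*$.\qed

\end{document}
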